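# A Short Proof of the Convexity of Optimal Kernel Selection in Kernel Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-class kernel Fisher discriminant analysis with a positive regularization parameter, the best kernel in a convex set of kernels can be found by convex optimization. For convex combinations of finitely many kernels, the problem is a semidefinite program. We give a short proof of this theorem of Kim, Magnani, and Boyd, including their explicit formulas. The proof rests on one application of the Cauchy–Schwarz inequality, whose equality case is a positive definite linear system. It needs no operator inverse, matrix inversion lemma, representer theorem, duality theorem, or convexity theorem for matrix functions.

## 1. Introduction

Kernel Fisher discriminant analysis (KFDA) separates two classes along the direction in a feature space that maximizes a regularized Fisher discriminant ratio (FDR). The maximum depends on the kernel, so it can serve as a criterion for choosing one.

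Kim, Magnani, and Boyd (2006) showed that this criterion is tractable. For any positive regularization parameter, they proved the following.

1. The maximum FDR, and the coefficients of an optimal direction, are explicit functions of the Gram matrix.
2. The maximum FDR is concave in the Gram matrix, so kernel selection over any convex set of kernels is a convex problem.
3. Over the convex combinations of finitely many kernels, the problem is a semidefinite program (SDP).

Their proof writes the optimal direction as the inverse of a covariance operator applied to a vector. It reaches the Gram matrix by extending the matrix inversion lemma to Hilbert space. It then appeals to the convexity of the matrix fractional function and to a Schur complement.

In this paper we prove all three statements from a single inequality. We split the numerator of the FDR into two terms that match the two terms of the denominator. The Cauchy–Schwarz inequality then gives a family of upper bounds, each affine in the Gram matrix, and one of them is attained. The attained bound gives the first statement, affineness gives the second, and writing the bounds as a quadratic form gives the third.

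The resulting expression for the maximum FDR, as a minimum of affine functions, is known; see Vemulapalli et al. (2014) and, for a related criterion, Ye et al. (2008). Our contribution is to obtain it directly from the definition of the ratio and to make it the only step of substance in the proof.

### 1.1. Outline

We compute the maximum FDR in §2 and deduce the convex and semidefinite formulations in §3. These two sections contain the whole proof and rely on no cited result. A small example is worked in §4. Earlier proofs are discussed in §5, and §6 concludes.

### 1.2. Notation and Definitions

We write $\mathbb S^m_+$ for the set of symmetric positive semidefinite $m\times m$ matrices, $A\succeq0$ for membership in it, and $\mathbf 1$ for a vector of ones.

A *kernel* $K$ on an input set $\mathcal X$ has the form $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where the *feature mapping* $\phi$ takes values in a real Hilbert space $\mathcal H\neq\{0\}$ of any dimension. Given training inputs $x_1,\dots,x_m$, we define

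$$
U\alpha=\sum_{i=1}^m\alpha_i\phi(x_i),\qquad
U^Tw=\big(\langle\phi(x_i),w\rangle\big)_{i=1}^m,
$$

for $\alpha\in\mathbb R^m$ and $w\in\mathcal H$. The *Gram matrix* is $G=U^TU\in\mathbb S^m_+$, with entries $K(x_i,x_j)$. It may be singular. We write $G_K$ when several kernels are involved.

## 2. Kernel Fisher Discriminant Analysis

### 2.1. Setup

The first $m_+\ge1$ inputs are positive and the other $m_-\ge1$ are negative. Let $\mu^\pm$ and $\Sigma^\pm$ be the sample means and covariances of their features, normalized by $1/m_\pm$. Fix $\lambda>0$. The FDR of a direction $w\ne0$ is

$$
F_\lambda(w,K)=\frac{\langle w,\mu^+-\mu^-\rangle^2}{\langle w,(\Sigma^++\Sigma^-+\lambda I)w\rangle},
\tag{1}
$$

and $F^\star_\lambda(K)$ denotes its supremum over $w\neq0$.

Following Kim et al. (2006), we record the class labels in a vector and a symmetric matrix:

$$
a=\begin{bmatrix}\mathbf 1/m_+\\-\mathbf 1/m_-\end{bmatrix},\qquad
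J=\begin{bmatrix}J_+&0\\0&J_-\end{bmatrix},\qquad
J_\pm=\frac1{\sqrt{m_\pm}}\Big(I-\frac{\mathbf 1\mathbf 1^T}{m_\pm}\Big).
$$

The blocks have sizes $m_+$ and $m_-$. Neither $a$ nor $J$ depends on the kernel.

Let $s=U^Tw$ be the vector of scores that $w$ gives to the training inputs. Then $a^Ts$ is the difference between the two class averages of the scores. The matrix $J$ subtracts from each score its class average and divides by the square root of the class size, so $\|Js\|^2$ is the sum of the two class variances. Hence (1) reads

$$
F_\lambda(w,K)=\frac{(a^Ts)^2}{\|Js\|^2+\lambda\|w\|^2}.
\tag{2}
$$

### 2.2. An Upper Bound on the FDR

For $z\in\mathbb R^m$, define

$$
q(z,G)=\|z\|^2+\frac1\lambda(a-Jz)^TG(a-Jz).
\tag{3}
$$

We will show that, for every kernel,

$$
F^\star_\lambda(K)=\min_{z\in\mathbb R^m}q(z,G).
\tag{4}
$$

Take any $w\neq0$ and any $z$, and put $\alpha=(a-Jz)/\lambda$. Since $a=Jz+\lambda\alpha$, we have

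$$
a^Ts=z^TJs+\lambda\langle U\alpha,w\rangle.
\tag{5}
$$

The right-hand side is the inner product of $(z,U\alpha)$ and $(Js,w)$ in $\mathbb R^m\times\mathcal H$, with weight $\lambda$ on the second component. The first vector has squared length $\|z\|^2+\lambda\alpha^TG\alpha=q(z,G)$. The squared length of the second is the denominator of (2). The Cauchy–Schwarz inequality therefore gives

$$
F_\lambda(w,K)\le q(z,G)\qquad\text{for all } w\ne0 \text{ and all } z.
\tag{6}
$$

### 2.3. Maximum FDR via the Equality Case

We now make the two vectors coincide, by requiring $w=U\alpha$ and $z=Js$. The first condition gives $s=G\alpha$. The second then becomes $\lambda z=JG(a-Jz)$, that is,

$$
(\lambda I+JGJ)z=JGa.
$$

The matrix on the left is positive definite, so both conditions are met by

$$
z^\star=(\lambda I+JGJ)^{-1}JGa,\qquad
\alpha^\star=\frac{a-Jz^\star}{\lambda},\qquad
w^\star=U\alpha^\star.
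\tag{7}
$$

With this choice, (5) is the inner product of a vector with itself. Thus $a^Ts=a^TG\alpha^\star$, the denominator of (2), and $q(z^\star,G)$ are all the same number. If $w^\star\neq0$, this number is positive and $F_\lambda(w^\star,K)=q(z^\star,G)$. If $w^\star=0$, it is zero, and (6) forces $F_\lambda(w,K)=0=q(z^\star,G)$ for every $w\neq0$.

In both cases (6) holds with equality for $z^\star$ and some $w$. That $w$ therefore maximizes the FDR, and $z^\star$ minimizes $q(\cdot,G)$. This proves (4), and the common value $a^TG\alpha^\star$ is

$$
F^\star_\lambda(K)=\frac1\lambda\Big[a^TGa-a^TGJ(\lambda I+JGJ)^{-1}JGa\Big].
\tag{8}
$$

Formulas (7) and (8) are those of Kim et al. (2006), so the first statement of §1 is proved.

The argument used only the right-hand side of (2) and the factorization $G=U^TU$. Taking $U=G^{1/2}$, we see that the right-hand sides of (4) and (8) agree for every $G\in\mathbb S^m_+$.

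## 3. Kernel Selection via Convex Optimization

### 3.1. The Selection Problem

Let $\mathcal K$ be a nonempty convex set of kernels. The problem of interest is

$$
\begin{array}{ll}
\text{maximize}&F^\star_\lambda(K)\\
\text{subject to}&K\in\mathcal K.
\end{array}
\tag{9}
$$

Let $\mathcal G=\{G_K\mid K\in\mathcal K\}$. For $G\in\mathbb S^m_+$, let $f^\star_\lambda(G)$ be the negative of the right-hand side of (8).

### 3.2. Arbitrary Convex Sets of Kernels

We show that (9) is equivalent to

$$
\begin{array}{ll}
\text{minimize}&f^\star_\lambda(G)\\
\text{subject to}&G\in\mathcal G,
\end{array}
\tag{10}
$$

and that (10) is a convex problem.

By (8), $f^\star_\lambda(G_K)=-F^\star_\lambda(K)$. The two problems therefore have opposite optimal values, and $K\in\mathcal K$ solves (9) exactly when $G_K$ solves (10).

The set $\mathcal G$ is convex because $K\mapsto G_K$ is linear. By §2.3,

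$$
f^\star_\lambda(G)=\max_z\big(-q(z,G)\big),
$$

and $q(z,G)$ is affine in $G$ for each $z$. A maximum of affine functions is convex, so $f^\star_\lambda$ is convex on all of $\mathbb S^m_+$. This proves the second statement.

### 3.3. Combinations of Finitely Many Kernels

Suppose that $\mathcal K$ is the convex hull of kernels $K_1,\dots,K_p$, with Gram matrices $G_1,\dots,G_p$. Put $G(\theta)=\sum_i\theta_iG_i$ and

$$
H(t,G)=\begin{bmatrix}\lambda I+JGJ&JGa\\a^TGJ&t\end{bmatrix}.
$$

We show that (10) is equivalent to the SDP

$$
\begin{array}{ll}
\text{minimize}&\big(t-a^TG(\theta)a\big)/\lambda\\
\text{subject to}&H(t,G(\theta))\succeq0,\\
&\mathbf 1^T\theta=1,\quad\theta_1,\dots,\theta_p\ge0,
\end{array}
\tag{11}
$$

in the variables $t\in\mathbb R$ and $\theta\in\mathbb R^p$.

Let $G\in\mathbb S^m_+$. Expanding (3) gives

$$
\begin{bmatrix}z\\-1\end{bmatrix}^TH(t,G)\begin{bmatrix}z\\-1\end{bmatrix}
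=\lambda q(z,G)+t-a^TGa.
$$

On vectors whose last entry is zero, the quadratic form of $H(t,G)$ is nonnegative, because $\lambda I+JGJ\succeq0$. Every other vector is a multiple of some $(z,-1)$. Minimizing over $z$, we obtain

$$
H(t,G)\succeq0\quad\Longleftrightarrow\quad(t-a^TGa)/\lambda\ge f^\star_\lambda(G).
\tag{12}
$$

For fixed $\theta$, the least feasible objective value in (11) is thus $f^\star_\lambda(G(\theta))$. The optimal $\theta$ in (11) are therefore exactly those for which $\sum_i\theta_iK_i$ solves (9). Such weights exist, since $f^\star_\lambda$ is continuous and the simplex is compact. This proves the third statement.

Problem (11) is the SDP of Kim et al. (2006), so their discussion of interior-point methods and computational cost applies unchanged. We did not need their normalization that the $G_i$ have equal traces.

The same proof covers affine combinations with weights of either sign. The simplex can be replaced by any set described by finitely many linear equations and linear matrix inequalities, provided that $\sum_i\theta_iK_i$ is a kernel on that set. By (12), the resulting problem is again equivalent to an SDP.

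## 4. A Numerical Example

The formulas can be checked by hand on three points in $\mathbb R^2$. Let $(2,0)$ and $(0,2)$ be positive, and let $(0,0)$ be negative. Let $K_1$ and $K_2$ be the linear kernels on the first and second coordinates. For $K=\theta K_1+(1-\theta)K_2$ with $\theta\in[0,1]$,

$$
G=\operatorname{diag}\big(4\theta,\,4(1-\theta),\,0\big),\qquad a=(1/2,\,1/2,\,-1).
$$

Since $Jz$ depends only on $z_1-z_2$, it suffices to consider $z=(u,-u,0)/\sqrt2$. Then (4) gives

$$
F^\star_\lambda(K)=\min_u\Big[u^2+\frac{\theta(1-u)^2+(1-\theta)(1+u)^2}{\lambda}\Big]
=\frac1\lambda\Big[1-\frac{(2\theta-1)^2}{1+\lambda}\Big].
$$

Each value of $u$ gives a line in $\theta$, and the lower envelope of these lines is a concave parabola. Either kernel alone achieves $1/(1+\lambda)$, while their average achieves the optimum $1/\lambda$.

## 5. Related Work

The theorem, the notation $a$ and $J$, and the problems (10) and (11) are due to Kim et al. (2006). Table 1 compares their proof with ours.

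*Table 1. What each proof uses.*

| Step | Kim et al. (2006) | This paper |
|---|---|---|
| Maximizing the FDR | Cauchy–Schwarz and an operator inverse on $\mathcal H$ | Cauchy–Schwarz |
| Passing to $G$ | Matrix inversion lemma, extended to $\mathcal H$ | Equality in the same inequality |
| Convexity | Joint convexity of $x^TX^{-1}x$ | $q$ is affine in $G$ |
| SDP | Schur complement condition | $H$ is the matrix of $\lambda q$ plus a constant |

The closest later work concerns formulas like (4). Ye et al. (2008) treat a variant of the criterion based on the total scatter. They establish its equivalence with a least-squares problem and then dualize, obtaining quadratically constrained and semi-infinite programs. Yan et al. (2012) develop the semi-infinite approach for $\ell_p$ constraints on the kernel weights.

Vemulapalli et al. (2014, Theorem 1) give a semi-infinite program for general ratio-trace problems with finitely many kernels. In the two-class case, their constraint function is $\lambda q$ up to a change of variables. They start from the problem already reduced to expansion coefficients. Their proof is in a supplement, to which our comparison does not extend.

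Formula (4) is also an instance of the identity for the optimal value of ridge regression; see Zhdanov and Kalnishkan (2011) and Askari et al. (2018). The latter derive it with the matrix inversion lemma. Bach (2026, Appendix C.5) also uses that lemma to prove that a closely related criterion is concave in the kernel. In §2 the identity is proved rather than invoked, and the same lines produce the maximizer and the closed form.

The individual devices in our proof are classical. Proving convexity in the kernel through a maximum of affine functions goes back at least to Lanckriet et al. (2004). General convexity results for kernel learning appear in Micchelli and Pontil (2005) and Kim et al. (2008). Inequality (6) is a form of weak duality for least squares, and intersecting two orthogonal families of vectors is the idea of the hypercircle method (Prager & Synge, 1947). The step leading to (12) is the usual argument behind the Schur complement condition (Boyd & Vandenberghe, 2004), with the minimization already supplied by §2.3.

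## 6. Conclusions

For two classes and any $\lambda>0$, the closed form of the maximum FDR, its concavity in the kernel, and the SDP for convex combinations of finitely many kernels all follow from the splitting $a=Jz+\lambda\alpha$. Each splitting bounds the FDR of every kernel by an affine function of its Gram matrix. For a given kernel, one linear system identifies a splitting whose bound is exact.
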